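\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\operatorname{rt}}

\begin{document}
\title{Lipschitz and $C^1$ Time-varying Stabilization of Single-input Systems under the Hermes Condition and of Lower Triangular Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controllable nonlinear system whose linearization has an uncontrollable unstable mode is usually stabilized by a non-Lipschitz feedback. We show that this loss of regularity can be avoided for a large class of systems if the feedback may depend on time. Every smooth single-input affine system satisfying the Hermes condition at an equilibrium is locally stabilized by a memoryless, almost periodic feedback that is Lipschitz in the state. The regularity and the stability are both uniform in time. Solutions decay at any prescribed exponential rate, with an overshoot bounded by a power of the initial state. If the controllable subspace of the linearization has dimension at least two, the feedback can be taken of class $C^1$. In the presence of an uncontrollable unstable mode these results are sharp: $C^1$ is impossible when that dimension is one, and $C^{1,\alpha}$ is always impossible. As a consequence, we determine for each of the three regularity classes the types of lower triangular forms in which every system is locally stabilizable. The answer depends only on the least multi-indices.
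\end{abstract}

\section{Introduction}

Many nonlinear systems can be steered to an equilibrium although their linearizations cannot be stabilized. The best known examples are found among the lower triangular forms
\begin{equation}\label{tri}
\begin{aligned}
\dot x_i&=f_i(x_1,\dots,x_{i+1}),\qquad i=1,\dots,n-1,\\
\dot x_n&=f_n(x)+g_n(x)v,
\end{aligned}
\end{equation}
where all the functions are smooth, $f_i(0)=0$, and $g_n(0)\ne0$. Zhang and Sun \cite{ZS} sorted these systems into types by means of the least multi-indices and the essential multi-indices of the $f_i$, and proved that the types are feedback invariants. Their aim was a classification that guides the design of controllers, and they called for control results that cover entire types. This paper shows that the type determines exactly how regular a stabilizer can be guaranteed to be.

We first recall what is known. Call a type \emph{odd} if each function $f_i(0,\dots,0,s)$, $i<n$, vanishes at $s=0$ to an odd order $p_i$. These are the $p$-normal forms \cite{Res} with odd exponents. Coron and Praly \cite{CP} stabilized such systems locally by continuous feedback, and \v{C}elikovsk\'y and Nijmeijer \cite{CN} related this to local controllability. Qian and Lin \cite{QL1,QL2} obtained global stabilizers. These controllers contain fractional powers of the state and are in general not Lipschitz. The difficulty is already present in Kawski's example \cite{Kaw}
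\begin{equation}\label{kaw}
\dot x_1=x_1+x_2^3,\qquad \dot x_2=v .
\end{equation}
Its linearization has an uncontrollable unstable mode, so no time-invariant $C^1$ feedback stabilizes it \cite{Bro}. Quantitative restrictions on the gain of time-invariant feedbacks are studied in \cite{CJ}. With time-varying feedback, Coron \cite{Cor} obtained continuous periodic stabilizers for a wide class of locally controllable systems. Karafyllis and Tsinias \cite{KT} replaced continuous stabilizers by smooth time-varying ones, but they give up the uniformity of the stability in the initial time and allow the gain to grow with time.

We keep both kinds of uniformity. Theorem \ref{main} applies to every single-input affine system satisfying the Hermes condition, the classical sufficient condition for small-time local controllability \cite{Sus83}. It gives a local stabilizer that is Lipschitz in the state, uniformly in time, with any prescribed exponential rate of decay. If the controllable subspace of the linearization has dimension at least two, the stabilizer is uniformly $C^1$. In particular, \eqref{kaw} has a Lipschitz stabilizer. After one integrator is added it has a $C^1$ stabilizer, although the linearized closed loop still contains the equation $\dot x_1=x_1$. Theorem \ref{neg} shows that the regularity is sharp whenever there is an uncontrollable unstable mode. It also shows that the feedback cannot in general be periodic. For lower triangular forms we obtain the following classification (Theorem \ref{types}).

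\begin{center}
\begin{tabular}{l|l}
Class of time-varying feedback & Types in which every system is locally stabilizable\\ \hline
continuous, or Lipschitz & the odd types\\
$C^1$ & the odd types with $p_{n-1}=1$\\
$C^{1,\alpha}$, $0<\alpha\le1$ & the type with $p_1=\dots=p_{n-1}=1$
\end{tabular}
\end{center}

The idea can be explained on \eqref{kaw}. To cancel $x_1=\delta$ one needs a pulse in $x_2$ of height about $\delta^{1/3}$. A Lipschitz feedback cannot produce it at once. It can, however, write a tiny multiple of the desired height into $x_2$, and then amplify $x_2$ linearly at a rate $L$. This takes a time of order $L^{-1}\log(1/\delta)$, during which the unstable mode grows only by a factor $\delta^{-O(1/L)}$. The work lies in controlling a whole system by widely separated scalar pulses, in running all scales together without interference, and in making the amplifier $C^1$.

Several ingredients have precedents. Iterated open-loop steering is a standard route to stabilization, see \cite{Cor,MS}. Rodrigues and Sol\`a-Morales \cite{RS}, answering a question in \cite{GTZ}, used Kakutani's weighted shift to build a stable $C^1$ map of a Hilbert space with an unstable derivative. A dyadic schedule and cutoffs on doubly exponential shells appear in their example and are used here as well. Destroying exponential growth by small rotations goes back to Millionshchikov \cite{Mil}.

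Section II fixes the definitions. Section III constructs the stabilizers. Section IV proves the obstructions and classifies the types, and Section V concludes the paper.

\section{Problem Formulations}

Consider a $C^\infty$ system near the origin of $\R^n$,
\begin{equation}\label{sys}
\dot\xi=F(\xi)+G(\xi)v,\qquad v\in\R,\quad F(0)=0,\quad G(0)\ne0 .
\end{equation}
Euclidean norms and the induced matrix norms are written $|\cdot|$.

\begin{definition}
A \emph{feedback} is a continuous function $v(t,\xi)$, defined for all $t\in\R$ and all $\xi$ in a ball about the origin, with $v(t,0)=0$. It is \emph{Lipschitz} if it is Lipschitz in $\xi$ with a constant independent of $t$. It is $C^1$ if $D_\xi v$ exists, is bounded and continuous, and has a modulus of continuity in $\xi$ independent of $t$. It is $C^{1,\alpha}$ if that modulus is $O(s^\alpha)$. The feedback \emph{stabilizes} \eqref{sys} if the origin of the closed loop is locally uniformly asymptotically stable.
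\end{definition}

These notions are preserved by smooth changes of coordinates and by regular feedbacks $v=a(\xi)+b(\xi)u$ with $a(0)=0$ and $b(0)\neq0$.

\begin{definition}
Let $S_k$ be the span of the values at the origin of all the iterated Lie brackets of $F$ and $G$ that contain $G$ at most $k$ times. System \eqref{sys} satisfies the \emph{Hermes condition} if $S_k=\R^n$ for some $k$ and $S_{2k}=S_{2k-1}$ for all $k\ge1$.
\end{definition}

The space $S_1$ is the controllable subspace of the linearization. Thus $\dim S_1\ge2$ if and only if $G(0)$ and $[F,G](0)$ are independent. The \emph{uncontrollable modes} are the eigenvalues of the map induced by $DF(0)$ on $\R^n/S_1$. A mode is \emph{unstable} if its real part is positive.

\begin{definition}[\cite{ZS}]
For \eqref{tri} and $i<n$, consider the multi-indices $\beta=(\beta_1,\dots,\beta_{i+1})$ with $\beta_{i+1}\ge1$ and $\partial^\beta f_i(0)\ne0$, and assume that there is at least one. The \emph{least multi-index} $\beta^i$ is the first of them in lexicographic order. The \emph{essential} ones are those that are minimal when multi-indices are compared by all their partial sums. They form a finite set $E_i$ whose first element is $\beta^i$. The system is said to be of type $[\beta^1,\dots,\beta^{n-1}]$ and of the finer type $[[E_1,\dots,E_{n-1}]]$.
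\end{definition}

A type in either sense is odd precisely when $\beta^i=(0,\dots,0,p_i)$ with $p_i$ odd for every $i$. The type places no restriction on the terms $f_i(x_1,\dots,x_i,0)$.

We address two problems. The first is to find the best regularity of a stabilizer for \eqref{sys} under the Hermes condition. The second is to find, for each regularity class, the types all of whose members have a stabilizer in that class.

\section{Construction of the Stabilizers}

Throughout this section \eqref{sys} satisfies the Hermes condition, and $\nu=\min(2,\dim S_1)$. Subsection A gives a normal form, and Subsection B builds the amplifiers. Subsection C steers the homogeneous approximation to the origin by pulses. Subsection D realizes these pulses by a feedback at one scale, and Subsection E combines all the scales.

\subsection{A Normal Form with Odd Weights}

Given positive integer weights $r_i$, put
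\[
\Delta_sx=(s^{r_1}x_1,\dots,s^{r_n}x_n)\quad(s\in\R),\qquad \|x\|=\max_i|x_i|^{1/r_i},\qquad P=\max_i r_i .
\]
If $\|x\|\le1$, then $\|x\|^P\le|x|\le\sqrt n\,\|x\|$. The \emph{order} of a function is the least weighted degree in its Taylor series.

We use the graded approximation theorem \cite{BS,Her} in the following form. If $F(0)=0$ and $S_k=\R^n$ for some $k$, there are coordinates and weights such that $S_k=\operatorname{span}\{e_i:r_i\le k\}$ for all $k$, $F_i$ has order at least $r_i$, and $G_i$ has order at least $r_i-1$. The \emph{principal part} of the system keeps only the terms of exactly these degrees. It has the same spaces $S_k$, so it satisfies the strong accessibility rank condition at the origin.

\begin{lemma}\label{nf}
After a change of coordinates and a regular feedback, \eqref{sys} becomes
\begin{equation}\label{normal}
\dot z=\mathcal F(z,w),\qquad y^{(\nu)}=u,\qquad w=(y,\dots,y^{(\nu-1)}),\qquad x=(z,w).
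\end{equation}
All the weights are odd, the components of $w$ have weight one, and $\mathcal F_i=H_i+O(\|x\|^{r_i+1})$, where $H_i$ is a weighted homogeneous polynomial of degree $r_i$. The system $\dot z=H(z,w)$, $y^{(\nu)}=u$ satisfies the strong accessibility rank condition at every point.
\end{lemma}

\begin{proof}
Start from graded coordinates. The Hermes condition says that no weight is even. Let $\Psi$ be a local diffeomorphism whose $i$th component has order at least $r_i$. As $s\to0$, the map $\Delta_{1/s}\Psi\Delta_s$ converges smoothly to a polynomial map commuting with the dilations. The derivative of the limit at the origin is the block diagonal part of the block triangular matrix $D\Psi(0)$, and so is invertible. Hence $\Psi$ preserves the order conditions and acts on the principal part by a change of coordinates. In the same way, a regular feedback acts on the principal part by a regular feedback. Both operations preserve the rank condition.

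A linear change of the coordinates of weight one gives $G(0)=e_n$. The map $\Psi(x)=\exp(x_nG)(x_1,\dots,x_{n-1},0)$ is of the above kind, since differentiation along $G$ lowers orders by at most one. It makes $G=\partial/\partial x_n$. If $\nu=2$, the vector $\partial F/\partial x_n(0)\in S_1$ is not parallel to $e_n$. After relabeling, $x_{n-1}$ then has weight one and $\partial F_{n-1}/\partial x_n(0)\ne0$, and we replace $x_n$ by $F_{n-1}(x)$. In both cases a regular feedback now gives \eqref{normal}. The rank condition holds near the origin, and hence everywhere by homogeneity.
\end{proof}

If $z$ is absent, a linear feedback does all that we need, so we assume that it is present. Group its coordinates into blocks $Z_1,\dots,Z_d$ of weights $P=\pi_1>\dots>\pi_d$, and write $Z_{>b}=(Z_{b+1},\dots,Z_d)$. The equation $\dot z=H(z,w)$ takes the form
\begin{equation}\label{blocks}
\dot Z_b=A_bZ_b+R_b(Z_{>b},w),
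\end{equation}
where $R_b$ is weighted homogeneous of degree $\pi_b$.

Choose $C_0$ such that $|H_i|$ and, near the origin, $|\mathcal F_i|$ are less than $C_0\|x\|^{r_i}$ for $x\neq0$. Suppose that $\varphi>0$, $\dot\varphi\ge C_0\varphi$, $|w|\le\varphi$, and $\|z\|\le\varphi$ initially. Comparing $|z_i|$ with $\varphi^{r_i}$ shows that $\|z\|\le\varphi$ persists, for $H$ and for $\mathcal F$. In particular,
\begin{equation}\label{growth}
\|z(t)\|\le e^{C_0(t-s)}\max\Big(\|z(s)\|,\ \sup_{[s,t]}|w|\Big).
\end{equation}
Solutions of \eqref{normal} are always considered in a neighborhood where these estimates hold.

\subsection{Amplifiers and Pulses}

Let $L\ge C_0$ be a large number, to be chosen below. Fix a smooth function $\psi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

\begin{definition}
A \emph{gain} is a smooth row function $k:\R\to\R^\nu$ that vanishes near every integer. An \emph{amplifier} is a pair of gains $k^+,k^-$ with a common period $\tau\in\{1,2,4,\dots\}$ such that the transition matrices of $y^{(\nu)}=k^\pm(t)w$ over $[0,\tau]$ are
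\[
\operatorname{diag}\big(e^{\mu\tau},e^{-(\mu+2L)\tau}\big)\ \text{ for }k^+,\qquad e^{-L\tau}I\ \text{ for }k^-,
\]
for some $\mu\in(L,2L]$. When $\nu=1$, only the first diagonal entry is kept.
\end{definition}

For $\nu=1$, an amplifier is obtained by multiplying a $1$-periodic gain of mean one by $2L$ and by $-L$. For $\nu=2$, the expanding and the contracting gains can be arbitrarily close to each other. This is the source of the $C^1$ regularity.

\begin{lemma}\label{amp}
If $\nu=2$, there is a sequence of amplifiers $(k_a^+,k_a^-)$ such that $k_a^+$ and $k_a^-$ converge uniformly on $\R$ to the same function $k_\infty$.
\end{lemma}

\begin{proof}
A plane curve $Y=(y_1,y_2)$ with positive Wronskian is a fundamental system of exactly one equation $\ddot y=k(t)w$. The row $k$ depends smoothly on the $2$-jet of $Y$ and vanishes where $Y$ is affine. The Wronskian is positive exactly when $Y\ne0$ and the polar angle of $Y$ has positive derivative.

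Given $W$ with $\det W>0$, prescribe $Y=(1,t)$ near $0$ and $Y=(1,t-1)W$ near $1$. Join these two germs in polar coordinates with a positive angular velocity, adding turns if necessary. This gives a gain with transition matrix $W$ over $[0,1]$. So there is an amplifier with $\tau=1$ and $\mu=2L$. Moreover, if a gain with curve $Y$ has transition matrix $W$ over $[0,\tau]$, then every $W'$ close to $W$ is realized by a uniformly close gain, namely the gain of $Y\big(I+\psi\,(W^{-1}W'-I)\big)$.

Now let an amplifier be given. Write the matrix of $k^+$ as $e^{-L\tau}D$, where $D$ is diagonal with determinant one. Let $O_\theta$ be the rotation by $\theta$. For a large integer $l$, there is a gain $\tilde k$, as close to $k^-$ as we wish, whose matrix is $e^{-L\tau}O_{\pi/(2l)}$. Define the new $k^+$ by repeating a word made of $j$ periods of $k^+$ followed by $l$ periods of $k^-$. Define the new $k^-$ by the same word with $\tilde k$ in place of $k^-$.

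The matrix $O_{\pi/2}D^j$ has trace zero and determinant one, so its fourth power is $I$. Hence the new pair has the required matrices for the period $4(j+l)\tau$, with $\mu+L$ replaced by $(\mu+L)j/(j+l)$. Take $j$ so large that the new $\mu$ still exceeds $L$, with $j+l$ a power of two. The new $k^+$ differs from the old one by at most the old value of $\sup|k^+-k^-|$. The new value of this supremum can be made less than $2^{-a}$ at step $a$. Both sequences therefore converge uniformly to one limit.
\end{proof}

Fix an amplifier and a tolerance $\omega\in(0,1/2)$. Choose $\iota\in(0,1)$ with $k^-=0$ on $[0,\iota]$. A \emph{shape} is a function $\zeta\in C_c^\infty(0,\iota)$ whose $C^\nu$ norm is less than $\omega$. Let $\eta$ solve $y^{(\nu)}=k^+w$ for $t\le0$ and $y^{(\nu)}=k^-w$ for $t\ge0$, with $w(0)=e_1$. Then $\eta=1$ on $[0,\iota]$.

Let $T$ be a multiple of $\tau$. On the \emph{window} $[-4T,4T]$ define the \emph{pulse}
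\[
h_\zeta(t)=\psi(t+T)\eta(t)+\zeta(t),\qquad W_\zeta=(h_\zeta,\dots,h_\zeta^{(\nu-1)}).
\]
It satisfies $W_\zeta(-4T)=0$ and
\begin{equation}\label{pulse}
h_\zeta^{(\nu)}=k_\zeta W_\zeta+g .
\end{equation}
Here $k_\zeta$ equals $k^+$ on $[-T,0]$, equals $\zeta^{(\nu)}(1+\zeta)^{-1}e_1^{\top}$ on $[0,\iota]$, and equals $k^-$ elsewhere. The function $g$ is smooth and supported in $(-T,-T+1)$.

\emph{Convention on constants.} In the rest of this section, $C$ denotes constants that depend only on the system \eqref{normal}. In particular, they do not depend on $L$. Constants $K$ may also depend on $L$, the amplifier and the tolerance, but not on $T$ or on the shape. We say that $T$ is \emph{large} if it is a multiple of $\tau$ above a threshold depending on the same data as $K$. For large $T$, each of the finitely many constants $K$ below is at most $e^T$, and we absorb it into $e^{CT}$.

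Let $\Phi$ be the transition matrix of $y^{(\nu)}=k_\zeta w$. Up to a factor $K$, it grows at rate at most $\mu\le 2L$ on $[-T,0]$ and decays at rate $L$ elsewhere. Also $|g|\le Ke^{-\mu T}$. For $s\le t$ in the window, it follows that
\begin{gather}
|W_\zeta(t)|\le Ke^{-L|t|},\qquad |\Phi(t,s)|\le Ke^{2LT},\label{b1}\\
|\Phi(t,-4T)|\le K,\qquad |\Phi(4T,-4T)|\le Ke^{-LT},\label{b2}\\
|\Phi(t,s)||g(s)|\le K,\qquad |\Phi(t,s)||g(s)|\le Ke^{-LT}\ \text{ if }t\le-T+1 .\label{b3}
\end{gather}

\subsection{Steering by Separated Pulses}

We use the following theorem of Sontag \cite{Son}. Suppose that an analytic control system is complete and satisfies the strong accessibility rank condition everywhere. Then, on any compact time interval, there is a $C^\infty$-dense set of smooth controls for which the linearization along the trajectory is controllable, whatever the initial state. This applies to the principal part in Lemma \ref{nf}, which is complete by \eqref{blocks}.

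\begin{lemma}\label{ball}
Let $z_\zeta$ solve $\dot z=H(z,W_\zeta)$ with $z(-4T)=0$. As $\zeta$ ranges over the shapes, the points $z_\zeta(\iota)$ cover a ball of radius at least $1/K$.
\end{lemma}

\begin{proof}
The point $z_\zeta(0)$ does not depend on $\zeta$. Comparison with $\varphi=Ke^{Lt}$ shows that it lies in a compact set independent of $T$. On $[0,\iota]$ we have $h_\zeta=1+\zeta$.

Take a sufficiently small control from Sontag's theorem on $I=[\iota/3,2\iota/3]$. There is a shape $\zeta_*$ whose $\nu$th derivative equals this control on $I$. For any $z(0)$, the linearization along the resulting trajectory is controllable on $I$. By density it is controllable with smooth inputs supported in the interior of $I$. Such an input, if it steers the linearization from $0$ to a point $(\delta z,0)$, is the $\nu$th derivative of a function supported in the interior of $I$.

Hence the map $\zeta\mapsto z(\iota)$ has a surjective derivative at $\zeta_*$ for every $z(0)$. The inverse function theorem, applied on a finite-dimensional space of variations, gives a ball whose radius is locally uniform in $z(0)$. Compactness finishes the proof.
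\end{proof}

\begin{definition}
A \emph{command} is a triple $(\zeta,b,\ell)$ consisting of a shape, a block index and a row vector. Its \emph{ideal execution} evaluates the real root $c=(\ell Z_b)^{1/\pi_b}$ at the start of a window and then solves $\dot z=H(z,cW_\zeta(t))$ across the window. A list of commands is executed on consecutive translates of the window.
\end{definition}

Since the weights are odd, ideal execution commutes with $\Delta_s$ for every real $s$, including negative $s$. If $|\ell|\le e^{CT}$, then \eqref{growth} shows that $\|z\|$ grows by at most a factor $e^{CT}$ during the window, with a new $C$.

\begin{lemma}\label{dead}
There is an integer $N$, depending only on the sizes of the blocks, with the following property. For every large $T$ there is a list of $N$ commands, with $|\ell|\le e^{CT}$, whose ideal execution from any initial state
\begin{enumerate}
\item[(i)] ends at $z=0$, and
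\item[(ii)] has $Z_{>b}=0$ at the start of every command with index $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By descending induction we build a list $\mathcal D_b$ that uses only indices at least $b$, has property (ii), and ends with $Z_b=\dots=Z_d=0$. The list $\mathcal D_{d+1}$ is empty.

Suppose that $\mathcal D_{b+1}$ is known. A \emph{loop} starts with $Z_{>b}=0$, applies one pulse $cW_\zeta$, and then executes $\mathcal D_{b+1}$. It lasts a time $\Theta\le CT$ and ends with $Z_{>b}=0$. During the loop, $Z_{>b}$ and $w$ are independent of $Z_b$, and they are the images under $\Delta_c$ of their values for $c=1$. By \eqref{blocks}, the loop therefore acts by
\[
Z_b\mapsto e^{A_b\Theta}\big(Z_b+c^{\pi_b}\Gamma(\zeta)\big),\qquad |\Gamma(\zeta)|\le e^{CT}.
\]

Let $\Xi$ be a vector of block $b$ with $|\Xi|\le1/K$. By Lemma \ref{ball}, there are shapes $\zeta,\zeta'$ such that $z_\zeta(\iota)-z_{\zeta'}(\iota)$ equals $\Xi$ in block $b$ and vanishes in the other blocks. After time $\iota$, the two loops with $c=1$ have the same $Z_{>b}$ and the same $w$. Hence
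\[
\Gamma(\zeta)-\Gamma(\zeta')=e^{-A_b(4T+\iota)}\Xi .
\]
So the differences of the values of $\Gamma$ cover a ball of radius $e^{-CT}$ about the origin.

Let $n_b$ be the size of block $b$. We can now choose $\zeta_1,\dots,\zeta_{n_b}$ in turn so that $\Gamma_i=e^{-A_b(i-1)\Theta}\Gamma(\zeta_i)$ is at distance at least $e^{-CT}$ from the span of $\Gamma_1,\dots,\Gamma_{i-1}$. The determinant of these vectors is at least $e^{-CT}$ in absolute value. By Cramer's rule, the dual basis satisfies $|\Gamma_i^*|\le e^{CT}$.

Let $\mathcal D_b$ consist of $\mathcal D_{b+1}$ followed by $n_b$ loops, the $i$th of which begins with the command $(\zeta_i,\,b,\,-\Gamma_i^*e^{-A_b(i-1)\Theta})$. Let $X_i$ be $e^{-A_bi\Theta}$ times the value of $Z_b$ after $i$ loops. Then
\[
X_i=X_{i-1}-(\Gamma_i^*X_{i-1})\Gamma_i .
\]
Thus the $i$th loop cancels the $i$th coordinate of $X$ in the basis $(\Gamma_i)$ and leaves the others unchanged, so $X_{n_b}=0$. Property (ii) holds by construction. The required list is $\mathcal D_1$.
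\end{proof}

\subsection{A Feedback for One Scale}

Put
\begin{equation}\label{epsdef}
\eps=e^{-LT/(9P)} .
\end{equation}
Then $e^{CT}=\eps^{-9PC/L}$. In what follows we need finitely many inequalities $e^{CT}\le\eps^{-\theta}$, in which $C$ and $\theta>0$ depend only on the system. We take $L$ so large that they all hold.

For odd $r\le P$, define the smoothed root $\rt_r(s)=s\,(s^2+\eps^{18r})^{(1-r)/(2r)}$. After scaling to $\eps=1$, one checks directly that
\begin{equation}\label{root}
|\rt_r(s)|\le|s|^{1/r},\qquad|\rt_r(s)-s^{1/r}|\le\eps^9,\qquad|\rt_r'(s)|\le\eps^{9(1-r)} .
\end{equation}
With a command we associate the following feedback on its window:
\begin{equation}\label{U}
U(t,x)=k_\zeta(t)w+g(t)\,\rt_{\pi_b}\!\big(\ell\,e^{-A_b(t+4T)}Z_b\big).
\end{equation}
We use only the commands of Lemma \ref{dead} and the \emph{empty command}, which has $\zeta=0$ and $\ell=0$. The function $U$ is smooth and vanishes at $x=0$. The gradient in $x$ of its second term is bounded by
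\begin{equation}\label{small}
e^{CT}e^{-LT}\eps^{9(1-P)}=e^{CT}\eps^9\le\eps .
\end{equation}

The next lemma shows that the large amplification does no harm, even if the feedback is changed where $w$ is very small.

\begin{lemma}\label{harm}
Let $T$ be large and $\beta\ge0$. Let $x$ solve \eqref{normal} on a subinterval $[s,s']$ of the window, with $u=U(t,x)$ whenever $|w|>\beta$. Suppose that $s=-4T$ or $|w(s)|\le\beta$. Then, on $[s,s']$,
\[
\|x(t)\|\le e^{CT}\rho,\qquad\text{where }\rho=\max\big(\|x(s)\|,\beta e^{2LT}\big).
\]
\end{lemma}

\begin{proof}
Given $t$, apply variation of constants to $w$ from the last time in $[s,t]$ at which $|w|\le\beta$, or from $s=-4T$ if there is no such time. By \eqref{b1}, \eqref{b2} and \eqref{root},
\begin{equation}\label{duh}
|w(t)|\le K\rho+e^{CT}\int_s^t|\Phi(t,r)|\,|g(r)|\,\|z(r)\|\,dr .
\end{equation}
Let $\bar w$ and $\bar z$ be the suprema of $|w|$ and $\|z\|$ on $[s,s']\cap(-\infty,-T+1]$, taken to be zero if this set is empty. By \eqref{b3} and \eqref{growth},
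\[
\bar w\le K\rho+e^{(C-L)T}\bar z,\qquad\bar z\le e^{CT}\max(\rho,\bar w).
\]
Since $L$ is large, these give $\bar z\le e^{CT}\rho$. The function $g$ vanishes after time $-T+1$. So \eqref{duh} and \eqref{b3} give $|w|\le e^{CT}\rho$ on all of $[s,s']$, and \eqref{growth} completes the proof.
\end{proof}

A \emph{sweep} consists of the empty command followed by the $N$ commands of Lemma \ref{dead}. Put $\kappa=P^{-N-1}/2$.

\begin{lemma}\label{sweep}
Let $T$ be large and $\eps^8\le\rho\le\eps^2$. If $\|x\|\le\rho$ at the start of a sweep and $u=U$ throughout it, then $\|x\|\le\eps^\kappa\rho$ at its end.
\end{lemma}

\begin{proof}
Let $z^*$ be the ideal execution of the $N$ commands, started from the value of $z$ at the end of the empty command. In each of its windows, let $z^0$ be the solution of $\dot z=H(z,0)$ that agrees with $z^*$ at the start of that window. By Lemma \ref{harm} and \eqref{growth}, there is $\hat\rho=e^{CT}\rho\le\eps$ that bounds $\|x\|$, $\|z^*\|$, $\|z^0\|$ and the ideal pulses throughout the sweep.

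Rescale all the variables by $\Delta_{1/\hat\rho}$ and keep their names. They now lie in the unit cube, where $H$ has Lipschitz constant $C$, and they satisfy
\[
\dot z=H(z,w)+O(\eps),\qquad y^{(\nu)}=k_\zeta w+g\,\tilde c(t),\qquad
\big|\tilde c(t)-(\ell e^{-A_b(t+4T)}Z_b)^{1/\pi_b}\big|\le\eps^9/\hat\rho\le\eps .
\]
Let $\delta_i$ be the value of $\eps+|z-z^*|+|w|$ at the start of the $i$th of the $N$ commands, and let $\delta_{N+1}$ be its final value. We have $\delta_i\le C$, and $\delta_1\le e^{CT}\eps$ by \eqref{b2}.

Consider the $i$th command, and let $c$ be its ideal amplitude. For $t\le-T+1$, estimates \eqref{b2} and \eqref{b3} give $|w|\le e^{CT}\delta_i$. Gronwall's inequality then gives $|z-z^0|\le e^{CT}\delta_i$ for these $t$. By Lemma \ref{dead}(ii) and \eqref{blocks}, the blocks of $z^0$ after the $b$th vanish, so that $\ell e^{-A_b(t+4T)}Z^0_b(t)=c^{\pi_b}$ for all $t$. The odd root is H\"older continuous, and hence
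\[
|\tilde c(t)-c|\le e^{CT}\delta_i^{1/P}\quad\text{on the support of }g .
\]
By \eqref{pulse}, the difference $w-cW_\zeta$ solves the linear equation with gain $k_\zeta$, initial value $w(-4T)$, and forcing $g(\tilde c-c)$. By \eqref{b2} and \eqref{b3}, it is at most $e^{CT}\delta_i^{1/P}$ on the whole window. Gronwall's inequality gives a bound of the same form for $|z-z^*|$. Finally, $|cW_\zeta(4T)|\le e^{CT}\eps$. Therefore $\delta_{i+1}\le e^{CT}\delta_i^{1/P}$.

At the end of the sweep $z^*=0$, so $|x|\le\delta_{N+1}\le e^{CT}\eps^{P^{-N}}$. In the original variables this gives $\|x\|\le e^{CT}\eps^{2\kappa}\rho\le\eps^\kappa\rho$.
\end{proof}

\subsection{Combining the Scales}

Define integers, depending only on the system, by
\[
J=6/\kappa,\qquad N'=J(N+1),\qquad M=\lceil\log_2(72P)\rceil,\qquad Q=8N'4^M .
\]
At \emph{level} $m$ we take $T=T_m=2^m$ and denote the number \eqref{epsdef} by $\eps_m$. Thus $\eps_{m+1}=\eps_m^2$, and
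\begin{equation}\label{floor}
\eps_{m+M}\,e^{2LT_m}=\eps_m^{2^M-18P}\le\eps_{m+M}^{3/4} .
\end{equation}

Use the amplifiers of Lemma \ref{amp} if $\nu=2$, and a constant sequence of amplifiers if $\nu=1$. Choose a large $m_0$ and integers $a(m)\ge3$ that tend to infinity so slowly that, for all $m\ge m_0$, $T_m$ is large for amplifier number $a(m)$ and tolerance $1/a(m)$. Level $m$ uses this amplifier and this tolerance. Only levels $m\ge m_0$ are used, and we may assume that $2\eps_{m+1}<\eps_m$.

A \emph{slot of level $m$} is an interval of length $8N'2^m$ that begins at an odd multiple of $Q2^m$. We fill each such slot with $J$ sweeps, and we write $U_m$ for the resulting feedback \eqref{U}. Two distinct slots whose levels satisfy $m'\le m\le m'+2M$ have disjoint interiors. Indeed, they begin at distinct multiples of $Q2^{m'}$, and their lengths are at most $Q2^{m'}$.

Let $\phi:[0,\infty)\to[0,1]$ be smooth, with $\phi=1$ on $[0,1]$ and $\phi=0$ on $[2,\infty)$. Put $\phi_m(x)=\phi(|x|/\eps_m)$. Let $\mathbf 1_m(t)$ be the indicator function of the slots of level $m$. For $|x|<\eps_{m_0}$ define
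\begin{equation}\label{fb}
u_0=\sum_{m\ge m_0}(\phi_m-\phi_{m+1})\,k^-_{a(m)}(t)\,w,\qquad
u=u_0+\sum_{m\ge m_0}\mathbf 1_m(t)\,(\phi_m-\phi_{m+M})\,(U_m-u_0).
\end{equation}
The $m$th term of the second sum is supported in the shell $\eps_{m+M}\le|x|\le2\eps_m$. Levels whose slots overlap differ by more than $2M$, so their shells are disjoint. Consequently,
\begin{equation}\label{agree}
u=U_m\quad\text{during a slot of level }m\text{, whenever }2\eps_{m+M}\le|x|\le\eps_m .
\end{equation}

\begin{lemma}\label{reg}
The function $u$ is a Lipschitz feedback, and it is $C^1$ if $\nu=2$. It is $C^\infty$ where $x\ne0$, and it is periodic in $t$ outside each neighborhood of $x=0$.
\end{lemma}

\begin{proof}
Outside a neighborhood of the origin only finitely many levels occur, and level $m$ has period $Q2^{m+1}$. The gains and $g$ vanish near the endpoints of the windows, so the switching in $t$ is smooth.

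It remains to examine $x\to0$. At most $M+2$ terms of each sum are nonzero near a given $x\ne0$, and their levels tend to infinity as $x\to0$. Also, $|x||D\phi_m(x)|$ is bounded uniformly in $m$.

Let $\nu=2$. The functions $k^-_{a(m)}w-k_\infty w$ and $U_m-k_\infty w$ vanish at $x=0$. Their gradients tend to zero uniformly as $m\to\infty$, by Lemma \ref{amp}, the choice of the tolerance, and \eqref{small}. The coefficients $\phi_m-\phi_{m+1}$ sum to one for $x\neq0$. It follows, first for $u_0$ and then for $u$, that the difference with $k_\infty(t)w$ is $o(|x|)$ and has gradient $o(1)$ as $x\to0$, uniformly in $t$. Hence $u$ is $C^1$.

If $\nu=1$, the same argument with $0$ in place of $k_\infty$ shows that $u=O(|x|)$ and that its gradient is bounded. Hence $u$ is Lipschitz.
\end{proof}

The next two lemmas concern the solutions of \eqref{normal} under the feedback \eqref{fb}.

\begin{lemma}\label{contract}
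If $\|x\|\le\eps_{m+1}$ at the start of a slot of level $m$, then $\|x\|\le\eps_m$ during the slot and $\|x\|\le\eps_{m+3}$ at its end.
\end{lemma}

\begin{proof}
Write $\eps=\eps_m$, $T=T_m$ and $\beta=2\eps_{m+M}$. By \eqref{floor}, $\beta e^{2LT}\le2\eps^{54}$. As long as $|x|\le\eps$, relation \eqref{agree} allows us to apply Lemma \ref{harm} to each of the $N'$ windows. It gives $\|x\|\le e^{CT}\eps^2<\eps/\sqrt n$, so this bound holds on the whole slot.

If $|x|>\beta$ throughout the slot, then $u=U_m$ throughout. We apply Lemma \ref{sweep} with $\rho=\eps^{2+i\kappa}$ for $i=0,\dots,J-1$, and obtain $\|x\|\le\eps^8=\eps_{m+3}$ at the end.

Otherwise $|x(s)|\le\beta$ at some time $s$, and so $\|x(s)\|\le\beta^{1/P}\le2\eps^{72}$. Lemma \ref{harm}, applied from $s$ onward, gives $\|x\|\le e^{CT}\eps^{54}\le\eps^8$ at the end.
\end{proof}

\begin{lemma}\label{wait}
Let $q\ge m_0+M$, and suppose that $t_0$ is not interior to a slot with level in $(q-M,q]$. If $\|x(t_0)\|\le\eps_{q+1}$, then $\|x\|\le\eps_q$ on $[t_0,t_0+Q2^q]$.
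\end{lemma}

\begin{proof}
Cut the interval into the windows with levels in $(q-M,q]$ and the gaps between them. There are at most $C$ pieces, and each of these windows is entered at its start. Put $\rho(t)=\max(\|x(t)\|,2\eps_q^{3/2})$. We claim that, as long as $|x|\le\eps_q$, the function $\rho$ grows by at most a factor $e^{CT_q}$ on each piece.

In a window of level $j$, this follows from \eqref{agree} and Lemma \ref{harm} with $\beta=2\eps_{j+M}$. Indeed, \eqref{floor} gives $\beta e^{2LT_j}\le2\eps_{q+1}^{3/4}=2\eps_q^{3/2}$.

In a gap, consider the region $2\eps_{q+1}\le|x|\le\eps_q$. There $\phi_j-\phi_{j+M}=0$ both for $j\le q-M$ and for $j>q$, so $u=u_0=k^-_{a(q)}w$. If the gap starts at $s$, it follows that $|w(t)|\le K\max(|w(s)|,2\eps_{q+1})$, where $K\le e^{T_q}$. Now \eqref{growth} proves the claim.

Thus $\rho\le e^{CT_q}\eps_q^{3/2}<\eps_q/\sqrt n$, and the bound holds on the whole interval.
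\end{proof}

\begin{theorem}\label{main}
Let \eqref{sys} satisfy the Hermes condition. There is $\sigma>0$ such that, for every $\lambda>0$, there are a Lipschitz feedback and constants $K,\delta>0$ for which the closed-loop solutions satisfy
\begin{equation}\label{est}
|\xi(t)|\le Ke^{-\lambda(t-t_0)}|\xi(t_0)|^\sigma\qquad\text{for all }t_0\in\R,\ t\ge t_0,\ |\xi(t_0)|\le\delta .
\end{equation}
If $\dim S_1\ge2$, the feedback can be taken of class $C^1$. In both cases it is $C^\infty$ where $\xi\ne0$, and it is a uniform limit of time-periodic functions.
\end{theorem}

\begin{proof}
Use the feedback \eqref{fb}. Its regularity is given by Lemma \ref{reg}, and it is the uniform limit of the periodic functions $(1-\phi_m)u$.

Let $x(t_0)\ne0$ be small, and let $q_0$ be the largest integer with $\|x(t_0)\|\le\eps_{q_0+1}$. At most one slot with level in $(q_0-2M,q_0]$ contains $t_0$ in its interior. So the hypotheses of Lemma \ref{wait} hold at $t_0$ for $q=q_0$ or for $q=q_0-M$.

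Whenever these hypotheses hold for some $q$, we define \emph{stage $q$} as the wait for the next slot of level $q-1$, followed by that slot. The wait lasts at most $Q2^q$. By Lemmas \ref{wait} and \ref{contract}, we have $\|x\|\le\eps_{q-1}$ during the stage and $\|x\|\le\eps_{q+2}$ at its end. The stage ends at an endpoint of a slot of level $q-1$, and this time is not interior to any slot with level in $(q+1-M,q+1]$. So stage $q+1$ can begin.

Stage $q$ lasts at most $2Q2^q$, and therefore it ends before $t_0+4Q2^q$. For $t$ in this stage,
\[
\|x(t)\|\le\eps_{q-2}^2\le\eps_{q_0-M-2}\,\exp\Big(-\frac{L\,(t-t_0)}{144PQ}\Big).
\]
Since $\eps_{q_0+2}<\|x(t_0)\|\le|x(t_0)|^{1/P}$, the first factor is at most $|x(t_0)|^\sigma$ with $\sigma=2^{-M-4}/P$. It remains to take $L\ge144PQ\lambda$ and to return to the original coordinates.
\end{proof}

The construction can be joined to a global design. The hypothesis of the next corollary holds for every system that is globally asymptotically stabilized by a continuous time-invariant feedback, by Kurzweil's converse Lyapunov theorem \cite{Kur}. In particular it can be combined with the controllers of \cite{QL1,QL2}.

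\begin{corollary}
Let \eqref{sys} be defined on $\R^n$ and satisfy the Hermes condition. Suppose that a smooth, proper, positive definite function $V$ satisfies $\dot V<0$ for $\xi\ne0$ under some continuous time-invariant feedback. Then the feedback of Theorem \ref{main} can be modified away from the origin so that the origin is globally uniformly asymptotically stable. The modified feedback is of the same class on bounded sets.
\end{corollary}

\begin{proof}
A partition of unity gives a function $v_1(\xi)$, smooth for $\xi\ne0$, under which $\dot V<0$ there. Let $v_0$ be the feedback of Theorem \ref{main}. Choose $0<4c_1<c_2$ so that $v_0$ is defined on $\{V\le3c_2\}$, and so that its solutions starting in $\{V\le4c_1\}$ satisfy \eqref{est} and stay in $\{V<c_2\}$. Put
\[
v=\theta v_0+(1-\theta)v_1,\qquad\theta=\phi\big(V/c(t)\big),
\]
where $c(t)\in[c_1,c_2]$ is smooth and periodic. In each period, $c$ stays at $c_1$ for a long time, rises to $c_2$ in a short time, stays at $c_2$ for a long time, and then returns.

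The function $V$ decreases wherever $V\ge2c(t)$. So the solutions from a bounded set enter the invariant set $\{V\le3c_2\}$ within a bounded time. During the next full stay of $c$ at $c_1$ they reach $\{V\le3c_1\}$, and after the short rise they are still in $\{V\le4c_1\}$. They then follow $v_0$ for so long that, by \eqref{est}, they remain forever in $\{V<c_1\}$, where $v=v_0$.
\end{proof}

\section{Sharpness and the Classification of Types}

\subsection{Limits on the Regularity}

The results of this subsection do not assume the Hermes condition. We use the following instability theorem \cite[Theorem 5.1.5]{Hen}. Let $\mathcal T$ be a continuous map near the origin of a Banach space, with $\mathcal T(X)=\mathcal MX+O(|X|^{1+\alpha})$ for some $\alpha>0$. If the bounded linear operator $\mathcal M$ has spectral radius greater than one, then the origin is an unstable fixed point of $\mathcal T$.

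\begin{theorem}\label{neg}
Let \eqref{sys} have an uncontrollable unstable mode.
\begin{enumerate}
\item[(i)] No $C^{1,\alpha}$ feedback, $0<\alpha\le1$, stabilizes it.
\item[(ii)] If $\dim S_1=1$, no $C^1$ feedback stabilizes it.
\item[(iii)] If $\dim S_1=1$ and all the uncontrollable modes are unstable, no time-periodic or time-invariant Lipschitz feedback stabilizes it.
\end{enumerate}
\end{theorem}

\begin{proof}
Take linear coordinates $x=(z,y)$ in which $S_1=\{z=0\}$. Under a Lipschitz feedback the closed loop is
\begin{equation}\label{cl}
\dot z=Az+O(|x|^2),\qquad\dot y=Y(t,z,y),
\end{equation}
where $Y$ is as regular as the feedback. The largest real part $\gamma$ of an eigenvalue of $A$ is positive. In this proof the constants may depend on the feedback.

(i) For $X\in\ell^\infty(\mathbb Z,\R^n)$, let $\mathcal T(X)_{k+1}$ be the value at time $k+1$ of the solution with $x(k)=X_k$. Then $\mathcal T(X)=\mathcal MX+O(|X|^{1+\alpha})$. On the $z$-components, $\mathcal M$ acts as the shift composed with $e^A$, so its spectral radius is at least $e^\gamma$. Hence the origin is unstable for $\mathcal T$, and the closed loop is not uniformly stable.

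(ii) Now $y$ is a scalar. Put $a(t)=\partial_yY(t,0,0)$ and
\[
\beta=\lim_{T\to\infty}\ \sup_s\frac1T\int_s^{s+T}a .
\]
By subadditivity, the limit exists and equals the infimum over $T$. Let $\bar a(t)$ be the mean of $a$ over $[t,t+T]$. The factor $\exp\int_0^t(\bar a-a)$ is bounded above and away from zero. Multiplying $y$ by it replaces $a$ with $\bar a$ and preserves $\beta$. So, for any given $\eta>0$, we may assume that $a\le\beta+\eta$.

Suppose first that $\beta<\gamma$. Split $z=(z^+,z^-)$, where $z^+$ corresponds to the eigenvalues with real part $\gamma$. Take $\eta$ small, and choose $\mu\in(0,\gamma)$ greater than $\beta+\eta$ and than the real parts of the other eigenvalues. With adapted Euclidean norms and a small $\theta>0$, the function $V=|z^+|^2-|z^-|^2-\theta^2y^2$ satisfies $\dot V\ge2\mu V$ near the origin. The origin is therefore unstable.

Suppose next that $\beta\ge\gamma$, and take $\eta=\beta/10$. For each $T$ there is $s$ with $\int_s^{s+T}(a-\beta+\eta)\ge\eta T/2$. Let $t_1$ maximize $\int_s^t(a-\beta+\eta)$ over $t\in[s,s+T]$. Then $t_1-s\ge T/4$ and
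\begin{equation}\label{pliss}
\int_t^{t_1}a\ge(\beta-\eta)(t_1-t)\qquad\text{for }s\le t\le t_1 .
\end{equation}
Assume uniform stability and fix a small $\rho$. There is $\delta>0$, independent of $s$, such that the solution from $(0,y_0)$ at time $s$ stays in $|x|\le\rho$ whenever $0<y_0\le\delta$. Along this solution,
\begin{equation}\label{zy}
\dot y=\tilde a(t)y+O(|z|),\qquad|z(t)|\le C\int_s^te^{(\beta+\eta)(t-r)}y(r)^2\,dr ,
\end{equation}
where $\tilde a(t)=\int_0^1\partial_yY(t,0,\theta y(t))\,d\theta$ satisfies $|\tilde a-a|\le\eta$.

Put $E(t)=y_0\exp\int_s^t\tilde a$. The number $E(t_1)$ depends continuously on $y_0$ and tends to zero with $y_0$. For $y_0=\delta$ and $T$ large enough, it exceeds $2\rho$. So we can choose $y_0$ with $E(t_1)=2\rho$. Write $\chi(t)=e^{-(\beta-2\eta)(t_1-t)}$. By \eqref{pliss}, $E\le2\rho\chi$ on $[s,t_1]$. Since $2(\beta-2\eta)>\beta+2\eta$, relations \eqref{zy} give
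\[
|y-E|\le C\rho^2\chi^2\qquad\text{as long as }|y|\le3\rho\chi ,
\]
with $C$ independent of $T$ and $\rho$. For small $\rho$, the condition $|y|\le3\rho\chi$ therefore persists up to $t_1$. Then $y(t_1)\ge2\rho-C\rho^2>\rho$, a contradiction.

(iii) Let $(z,y)\mapsto(z',y')$ be the period map of \eqref{cl}, and let $\Pi$ be the period map of the scalar equation $\dot y=Y(t,0,y)$. The map $\Pi$ is increasing, and $C^{-1}|y|\le|\Pi(y)|\le C|y|$. In an adapted norm there is $\mu>1$ such that, near the origin,
\[
|z'|\ge\mu^3|z|-Cy^2,\qquad|y'-\Pi(y)|\le C(|z|+y^2).
\]
Call $b\ne0$ a \emph{barrier} if $|\Pi(b)|\ge\mu|b|$. Two facts hold in a small neighborhood of the origin.

First, there is $K$ such that $|b|\le|y|\le K|z|$ whenever $b$ is a barrier, $y/b\ge1$ and $y'/b<1$. Indeed, if $b>0$, then $\Pi(y)\ge\mu b>\mu y'$. Hence $(1-\mu^{-1})\Pi(y)\le C(|z|+y^2)$, which gives the assertion. The case $b<0$ is symmetric.

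Second, there is $K'\ge2K$ with the following property. If $|y|\le K'|z|$, then either $y$ is a barrier with $|y|\ge2K|z|$, or else $|z'|\ge\mu^2|z|$ and $|y'|\le K'|z'|$. Indeed, near the origin $|y|\le K'|z|$ implies $|z'|\ge\mu^2|z|$ and $y^2\le|z|$. If $|y|<2K|z|$, then $|y'|\le C(2K+2)|z|$. If $y$ is not a barrier, then $|y'|\le(\mu K'+2C)|z|$. Both bounds are at most $\mu^2K'|z|$ when $K'$ is large.

Assume asymptotic stability, and consider the orbit of a point $(z_0,0)$ with $z_0\ne0$ small. Call a point of this orbit \emph{good} if $z\ne0$ and $|y|\le K|z|$. The initial point is good. Start from any good point $(z,y)$. Since the orbit is bounded, the second fact shows that its $y$-coordinate later equals a barrier $b$ with $|b|\ge2K|z|$. Since the orbit converges, it later crosses this barrier toward zero. By the first fact, it does so from a good point whose $z$-component has norm at least $|b|/K\ge2|z|$. Repeating this argument contradicts the boundedness of the orbit.
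\end{proof}

\begin{remark}
If there is an uncontrollable unstable mode, the power $\sigma$ in \eqref{est} cannot be removed. By \eqref{cl}, the unstable part of $z(t_0)$ is bounded by $C\sup_{t\ge t_0}|x(t)|^2$ along any solution that stays small. So $\sigma\le1/2$.
\end{remark}

\begin{example}
The Hermes condition in Theorem \ref{main} cannot be weakened to small-time local controllability. Consider the following variant of an example of Jakubczyk \cite{Sus83}:
\[
\dot x_1=v,\qquad\dot x_2=x_1,\qquad\dot x_3=x_3+x_2^2+x_1^3 .
\]
The brackets of length at most four span $\R^3$ at the origin, where $F$ and $[G,[G,F]]$ vanish. So the system is small-time locally controllable by Sussmann's theorem \cite{Sus87}. Suppose that $|v|\le K(|x_1|+|x_2|+|x_3|)$, and put $V=x_3-x_1^2x_2+cx_1^3x_2$. Near the origin,
\[
\dot V=x_3+x_2^2+cx_1^4-(2-3cx_1)x_1x_2v\ \ge\ V-\tfrac12|V|+\tfrac12x_2^2+cx_1^4-(3K+3)x_1^2|x_2| .
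\]
If $2c\ge(3K+3)^2$, then $\dot V\ge V/2$ wherever $V>0$. Thus no Lipschitz feedback stabilizes this system.
\end{example}

\subsection{Types of Lower Triangular Forms}

The following lemma is essentially known \cite{CN,Res}. We include its short proof.

\begin{lemma}\label{odd}
A system \eqref{tri} of odd type satisfies the Hermes condition. It has $\dim S_1\ge2$ if and only if $p_{n-1}=1$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the drift and input vector fields, and put $r_n=1$ and $r_i=p_ir_{i+1}$. Each $f_i$ has order at least $r_i$. Hence the $i$th component of a bracket containing $g$ exactly $k$ times has order at least $r_i-k$. So $S_k\subset\operatorname{span}\{e_i:r_i\le k\}$.

Put $B_n=g$ and $B_i=\operatorname{ad}_{B_{i+1}}^{p_i}f$. The bracket $B_i$ contains $g$ exactly $r_i$ times. We claim that its first $i-1$ components vanish identically and that its $i$th component is nonzero at the origin. If this holds for $B_{i+1}$, then for $j\le i$ the $j$th component of $B_i$ is the iterated Lie derivative $B_{i+1}^{p_i}f_j$. This function vanishes for $j<i$. For $j=i$, its value at the origin is a nonzero multiple of $\partial^{p_i}f_i/\partial x_{i+1}^{p_i}(0)$. The claim follows by induction.

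Hence $S_k=\operatorname{span}\{e_i:r_i\le k\}$. Since all the $r_i$ are odd, both assertions follow.
\end{proof}

\begin{theorem}\label{types}
Let $n\ge2$, and fix a type of lower triangular forms in either of the two classifications.
\begin{enumerate}
\item[(i)] Every system of the type has a Lipschitz stabilizer if and only if the type is odd. If it is not odd, some system of the type has no continuous stabilizer.
\item[(ii)] Every system of the type has a $C^1$ stabilizer if and only if the type is odd and $p_{n-1}=1$.
\item[(iii)] Let $0<\alpha\le1$. Every system of the type has a $C^{1,\alpha}$ stabilizer if and only if the type is odd and $p_1=\dots=p_{n-1}=1$.
\end{enumerate}
In all the positive cases, \eqref{est} can be achieved with any $\lambda>0$.
\end{theorem}

\begin{proof}
Sufficiency in (i) and (ii) follows from Lemma \ref{odd} and Theorem \ref{main}. In (iii) the linearization is controllable, and a linear feedback suffices.

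For necessity it is enough to treat a type $[[E_1,\dots,E_{n-1}]]$, since each type of the coarser classification is a union of such types. For any real numbers $a_j$, this type contains the system
\begin{equation}\label{model}
\dot x_j=a_jx_j+\sum_{\beta\in E_j}x^\beta\quad(j<n),\qquad\dot x_n=v .
\end{equation}

Suppose that the type is not odd. Then, for some $i$, the $i$th sum restricts on the $x_{i+1}$-axis to zero or to an even power. Put $a_j=0$ for $j\ne i$, and write $X=(x_1,\dots,x_{i-1})$. On the unit ball,
\[
|\dot X|\le c(|X|+|x_i|),\qquad\dot x_i\ge a_ix_i-c(|X|+|x_i|),
\]
where $c$ is independent of $a_i$. Take $a_i>4c$. A solution that starts in the cone $x_i>|X|$ remains in it, with $x_i$ growing exponentially, until it leaves the ball. This holds for every input, so no feedback stabilizes the system.

Suppose finally that the type is odd and that some $p_k$ exceeds one. Let $k$ be the largest such index, and put $a_j=1$ for all $j$ in \eqref{model}. Then $S_1=\operatorname{span}\{e_{k+1},\dots,e_n\}$, and all the uncontrollable modes equal $1$. Theorem \ref{neg} excludes $C^{1,\alpha}$ stabilizers, and it also excludes $C^1$ stabilizers if $k=n-1$.
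\end{proof}

\begin{example}
System \eqref{kaw} is of type $[(0,3)]$. It has a Lipschitz stabilizer, but none that is $C^1$, and no Lipschitz stabilizer that is periodic in time. The system
\[
\dot x_1=x_1+x_2^3,\qquad\dot x_2=x_3,\qquad\dot x_3=v
\]
is of type $[(0,3),(0,0,1)]$. It has a $C^1$ stabilizer, but none that is $C^{1,\alpha}$. Adding $x_1x_2$ to the first equation changes $E_1$ from $\{(0,3)\}$ to $\{(0,3),(1,1)\}$, and affects none of these conclusions.
\end{example}

\section{Conclusion}

For single-input affine systems satisfying the Hermes condition, an uncontrollable unstable mode does not force a non-Lipschitz controller. When such a mode is present, the best of the three regularity classes available to a local, uniform, time-varying stabilizer is Lipschitz if $\dim S_1=1$ and $C^1$ if $\dim S_1\ge2$. For lower triangular forms, the least multi-indices therefore decide which regularity is available throughout a type. The construction is an existence proof. It uses the model, its local domain may be very small, and no robustness to modeling errors is claimed. We have not decided whether a periodic or time-invariant Lipschitz stabilizer can exist in the presence of an uncontrollable unstable mode, outside the case covered by Theorem \ref{neg}(iii).

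\end{document}
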